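# insINF: The Optimal Cost of Outliers for Parameter-Free Heavy-Tailed MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm uniINF of Chen et al. (2025) nearly matches the known-parameter regret of Heavy-Tailed Multi-Armed Bandits (HTMAB) without knowing the tail parameters $(\sigma,\alpha)$. We show that such adaptivity costs robustness, and we determine how much. Let $H=(\sigma^\alpha/\Delta_{\min})^{1/(\alpha-1)}$, and suppose that the feedback of $C$ rounds is replaced by arbitrary outliers. If a parameter-free algorithm has regret at most $F(H)$ on clean data, then the outliers force regret $F^*(\Omega(C))$, where $F^*$ is the convex conjugate of $F$. This holds on *every* stochastic instance with non-negative losses, throughout the range between the clean bound and linear regret. For the guarantee of uniINF the cost is $\exp(\Omega(C/(K\log T)))$, whereas known parameters allow a cost polynomial in $C$. If the extra factor $\log H$ is removed from that guarantee, $O(K\log T)$ outliers force linear regret. We match the lower bound for every $F$ with an algorithm, insINF, which knows none of $\sigma$, $\alpha$ and $C$ and also works in adversarial environments. Its main new component replaces the skipped losses of the leading arm by a predictable premium.

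## 1 Introduction

In Heavy-Tailed Multi-Armed Bandits (HTMAB), introduced by Bubeck et al. (2013), a player chooses among $K$ arms for $T$ rounds. The losses satisfy only $\mathbb E|\ell|^\alpha\le\sigma^\alpha$ for some $\alpha\in(1,2]$. For a stochastic instance with gaps $\Delta_i$, define

$$H_i:=(\sigma^\alpha/\Delta_i)^{\frac1{\alpha-1}},\qquad H:=\max_{i\ne i^*}H_i .$$

When $(\sigma,\alpha)$ is known, the optimal gap-dependent regret has order $\sum_{i\ne i^*}H_i\log T$.

An algorithm is *parameter-free* if it does not use $(\sigma,\alpha)$. It is *Best-of-Both-Worlds* (BoBW) if it is nearly optimal in both stochastic and adversarial environments. Under a sign condition on the optimal arm, uniINF (Chen et al., 2025) has both properties. Its stochastic regret is $O(KH\log T\log H)$. Its authors leave open the removal of the extra logarithms and the improvement of the dependence on the gaps.

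The factor $\log H$ has a concrete origin. The algorithm skips large losses, and it takes about $K\log T$ skips to double its scale. It may therefore discard about $K\log T\log H$ observations before it accepts losses of size $H$. This is wasteful on clean data, but it protects the player if those observations are faulty. A player who knows $\sigma$ can dismiss an absurd value at once, while a parameter-free player must eventually take it as evidence of a larger scale. This raises a question:

***How many outliers can a parameter-free HTMAB algorithm withstand, and what happens to this number when its regret bound is improved?***

A tight answer faces three difficulties. *i)* The player does not know the number of outliers. *ii)* The optimal arm is played almost always, so it keeps producing genuine losses above any fixed threshold. *iii)* The analysis cannot lose a factor $\log H$, because that factor turns out to separate an exponential cost from an unbounded one.

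**Our contribution.** We show that the optimal cost of outliers is the convex conjugate of the clean regret bound, up to constant factors in the argument. Table 1 lists some consequences.

- We prove that a clean bound $F(H)$ forces a cost $F^*(\Omega(C))$ on every instance with non-negative losses (Theorem 4). A near-minimax worst-case bound alone already implies that $K\,\mathrm{polylog}\,T$ outliers force linear regret (Proposition 6). Neither happens with known parameters (Proposition 7).
- We design insINF, whose stochastic regret is $O(\sum_{i\ne i^*}H_i\log T)+F(O(H))+F^*(O(C))$ for any chosen $F$ (Theorem 5). The lower bound has a short proof, and most of our work goes into matching it.
- We conclude that both sources of slack in the stochastic bound of uniINF can be removed while keeping the BoBW property. Removing them necessarily lowers the best attainable tolerance from $\Theta(K\log^2T)$ outliers to $\Theta(\log T)$.

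**Table 1: Overview of the Trade-off.** The breakdown point is the least $C$ that forces regret $\Delta_{\min}T/4$ on a fixed instance with non-negative losses, for large $T$. In the last four rows, insINF attains the entries and no algorithm with that clean bound does better.

| Result | Parameter-free? | Clean stochastic regret | Cost of $C\gg K\log T$ outliers | Breakdown point |
|---|---|---|---|---|
| Proposition 7 | No | $KH\log T$ | $O(HC^{\alpha/(\alpha-1)})$ | $\Omega(T^{1-1/\alpha})$ |
| Theorems 4, 5 | Yes | $\sum_{i\ne i^*}H_i\log T$ | linear in $T$ | $\Theta(\log T)$ † |
| Theorems 4, 5 | Yes | $KH\log T$ | linear in $T$ | $\Theta(K\log T)$ |
| Theorems 4, 5 | Yes | $KH\log T\log(e+H)$, as for uniINF | $K\log T\cdot e^{\Theta(C/(K\log T))}$ | $\Theta(K\log^2T)$ |
| Theorems 4, 5 | Yes | $KH\log T+H^{1+\varepsilon}$ | $\Theta(C^{1+1/\varepsilon})$ | $\Theta(T^{\varepsilon/(1+\varepsilon)})$ |

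† On instances where all gaps but the smallest are at least $K\Delta_{\min}$.

## 2 Related Work

**Parameter-Free HTMABs.** Huang et al. (2022) introduced truncated non-negativity. Under it, Genalti et al. (2024) adapted to $(\sigma,\alpha)$ in stochastic environments, and Chen et al. (2025) did so in both worlds. Without such a condition, adaptation has a polynomial price (Hadiji & Stoltz, 2023; Genalti & Metelli, 2026). Do & Nguyen (2026) characterize the laws that permit adaptation. The lower bounds in these works hide a rare *favorable* outcome, which truncated non-negativity rules out. Ours also compares two instances that differ by a rare atom, but it displays an *unfavorable* one, so it applies even to non-negative losses.

**Corrupted Bandits.** For bounded losses, corruption adds a regret term linear in its budget (Gupta et al., 2019; Zimmert & Seldin, 2021), in the model of Lykouris et al. (2018). Zhao et al. (2025) treat corrupted heavy-tailed bandits and observe that uniINF covers a corrupted regime. These budgets measure the total *magnitude* of the changes, which a single outlier can make arbitrarily large. We count corrupted *rounds*. Unbounded contamination is studied by Wu et al. (2023), Mathieu et al. (2024) and Agrawal et al. (2024), whose algorithms are given a scale or a distribution family.

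**Algorithmic Techniques.** We take skipping and self-balancing learning rates from Huang et al. (2022) and Chen et al. (2025). Arm-dependent log-barrier rates appear in Ito (2021), and regularizing $1-x_i$ appears in Zimmert et al. (2019). Our quotas extend the top-$k$ filter of van Erven et al. (2021), in which $k$ is a known number of outliers. Zhao et al. (2025) offset truncation bias by a bonus computed from known parameters. A different duality by convex conjugation appears in unconstrained online learning (McMahan & Orabona, 2014).

## 3 Preliminaries: Heavy-Tailed MABs with Outliers

**Notations.** We assume $2\le K\le T$ and $T\ge4$. We write $\Delta^{[K]}$ for the simplex, $\boldsymbol e_i$ for its vertices, and $(z)_+=\max\{z,0\}$. The constant $c_\alpha$ depends only on $\alpha$. In the appendices $O(\cdot)$ hides absolute constants. Elsewhere it may also hide $\alpha$.

The environment fixes distributions $\nu_{t,i}$ with $\mathbb E_{\ell\sim\nu_{t,i}}|\ell|^\alpha\le\sigma^\alpha$. It is *stochastic* if they do not depend on $t$, and *adversarial* in general. Round $t$ proceeds as follows.

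1. The player chooses $\boldsymbol x_t\in\Delta^{[K]}$.
2. Clean losses $\ell_{t,i}\sim\nu_{t,i}$ are drawn independently of the past.
3. A *contaminator*, who sees the past and $\boldsymbol\ell_t$, chooses any $\boldsymbol\ell'_t\in\mathbb R^K$.
4. The arm $i_t\sim\boldsymbol x_t$ is drawn, and the player observes only $\ell'_{t,i_t}$.

The round is *contaminated* if $\boldsymbol\ell'_t\ne\boldsymbol\ell_t$, and *clean* otherwise. At most $C$ rounds are contaminated. Let $\mathcal F_t$ contain everything up to the end of round $t$, including the clean losses. Regret is measured in clean losses:

$$\mathcal R_T:=\mathbb E\sum_{t=1}^T\langle\boldsymbol x_t-\boldsymbol e_{i^*},\boldsymbol\ell_t\rangle,\qquad i^*\in\arg\min_i\mathbb E\sum_{t=1}^T\ell_{t,i}.$$

We write $\mathcal R_T(\nu,C)$ for the supremum of the regret on instance $\nu$ over all contaminators. The case $C=0$ is the model of Chen et al. (2025), and we keep their two assumptions.

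**Assumption 1 (Truncated Non-Negativity).** For all $t$ and $M\ge0$, $\mathbb E[\ell_{t,i^*}\mathbb 1[|\ell_{t,i^*}|>M]]\ge0$.

**Assumption 2 (Unique Best Arm).** In stochastic environments, $\Delta_i:=\mathbb E[\ell_{1,i}-\ell_{1,i^*}]>0$ for all $i\ne i^*$. The smallest of these gaps is $\Delta_{\min}$.

Non-negative losses satisfy Assumption 1. Taking $M=0$ shows that the optimal mean is non-negative, so $\Delta_i\le\sigma\le H_i$.

We fix an arbitrarily small floor $s_0>0$. A parameter-free guarantee must hold for every valid moment bound $\sigma\ge s_0$. None of our bounds depends on $s_0$, and for $\sigma<s_0$ any algorithm has regret at most $2s_0T$.

A *profile* is a function $F:(0,\infty)\to[0,\infty)$ such that $F(h)/h$ is non-decreasing. It may depend on $K$ and $T$. Its conjugate is $F^*(y):=\sup_{h>0}\{yh-F(h)\}\in[0,\infty]$. For $y\ge0$ and $c\ge1$, the definitions give

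$$yh\le F(h)+F^*(y),\qquad cF(h)\le F(ch),\qquad cF^*(y)\le F^*(cy).\tag{1}$$

## 4 The Outlier-Robust HTMAB Algorithm insINF

Call the elements of $\{2^ms_0:m=0,1,\dots\}$ *levels*. A number $z$ *has level* $u$ if $u/2<|z|\le u$. Given a profile $F$, define the *quota* and the *budget* of level $u$ by

$$k_u:=\lceil F(u)/u+16\log T\rceil,\qquad W(u):=uk_u .$$

Quotas are non-decreasing, so $W(u)\le W(2u)/2$. Below, a subscript $t$ on a state variable denotes its value at the start of round $t$.

---

**Algorithm 1** insINF: the insured INF-type algorithm

Initialize the threshold $S=s_0$, the rates $\beta_1=\dots=\beta_K=s_0$, and $Q=0$. For each *account* $a\in\{0,\dots,K\}$ and each level $u$, initialize the *debt* $d_{a,u}=0$ and the *premium rate* $r_{a,u}=0$. For $t=1,\dots,T$:

1. Compute the Follow-the-Regularized-Leader (FTRL) distribution
$$\boldsymbol x_t=\arg\min_{\boldsymbol x\in\Delta^{[K]}}\sum_{s<t}\langle\hat{\boldsymbol g}_s,\boldsymbol x\rangle+\Psi_t(\boldsymbol x),\qquad\Psi_t(\boldsymbol x):=-\sum_{i}\big(2\beta_{t,i}\log x_i+4S_t\log(1-x_i)\big).$$
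2. Call arm $i$ the *leader* if $x_{t,i}>1/2$. For the leader, set $\theta_{t,i}=S_t$ and the *premium* $b_{t,i}=\sum_{u>S_t}u\,r_{i,u}$. For every other arm, set $\theta_{t,i}=\min\{S_t,\beta_{t,i}\}$ and $b_{t,i}=0$.
3. Play $i_t\sim\boldsymbol x_t$ and let $z_t=|\ell'_{t,i_t}|$. Define
$$g_{t,i}:=\ell'_{t,i}\mathbb 1[|\ell'_{t,i}|\le\theta_{t,i}]+b_{t,i},\qquad\hat{\boldsymbol g}_t:=(g_{t,i_t}/x_{t,i_t})\,\boldsymbol e_{i_t}.$$
Assign the round to account $a_t=i_t$ if $i_t$ is the leader, and to $a_t=0$ otherwise.
4. Add $\gamma_t/\log T$ to $\beta_{i_t}$ and add $q_t$ to $Q$, where
$$\gamma_t:=\min\{z_t^2/\beta_{t,i_t},\,z_t\}\,\mathbb 1[z_t\le S_t,\ a_t=0],\qquad q_t:=(1-x_{t,i_t})\big(g_{t,i_t}^2/S_t+b_{t,i_t}\big)\mathbb 1[a_t\ne0].$$
5. For every level $u$, add $\mathbb 1[z_t\text{ has level }u]-r_{a_t,u}$ to $d_{a_t,u}$. Then, if $a_t\ne0$ and $z_t$ is the $k_u$-th observation of level $u$ in account $a_t$, set $r_{a_t,u}=6k_u/|\{s\le t:a_s=a_t\}|$.
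6. While one of the following rules applies, apply it and reset $Q$ to $0$.
   - **(R1)** If $Q\ge W(2S)$, double $S$.
   - **(R2)** If $\sum_a(d_{a,u})_+\ge8k_u$ for some level $u>S$, set $S=u$.
   - **(R3)** If $\sum_{u>S}u\,r_{a,u}>S$ for some $a$, double $S$.

---

Only finitely many levels have been observed, so Step 6 terminates. Rule (R3) ensures that

$$b_{t,i}\le S_t,\qquad|g_{t,i}|\le2S_t,\qquad q_t\le\tfrac52S_t.\tag{2}$$

### 4.1 Level-Wise Skipping Quotas

Observations above $S_t$ are skipped, so one outlier costs $O(S_t)$. Raising the threshold to $u$ requires on the order of $k_u$ large observations. The contaminator alone can therefore reach only levels with $k_u\lesssim C$, for a total cost of $F^*(O(C))$. If the observations are genuine, skipping them costs $O(W(u))$. These costs sum geometrically because each level has its own counter, which avoids the factor $\log H$.

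### 4.2 Insuring the Leader

The leader needs separate treatment. If all its skipped losses counted toward the quotas, the optimal arm could drive $S_t$ up to a power of $T$. If none counted, a bad arm could lead forever. In uniINF, an arm's threshold grows like $1/(1-x_{t,i})$, and a contaminator can exploit this.

**Proposition 3 (uniINF Breaks Down Early).** On two arms with constant losses $0$ and $1$, a budget of $C=2\lceil9\log T\rceil+2$ forces uniINF to have regret at least $T/4$.

The proof is in Appendix D. In insINF, once an arm has shown $k_u$ losses of level $u$ as leader, we estimate their frequency and charge the arm a premium whenever it leads. Only losses in excess of the premiums count in (R2). A sub-optimal leader thus pays for what is skipped. For the optimal arm, the premium enters the regret with weight $1-x_{t,i^*}$ and acts as a small reduction of the gaps.

### 4.3 Two-Sided Log-Barrier

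The terms $\log x_i$ stabilize the non-leading arms, each at its own scale $\beta_{t,i}$. This gives a sum over gaps. The terms $\log(1-x_i)$ stabilize the leader at the common scale $S_t$. Their total penalty is only $O(S_t\log T)$, because the benchmark has just one coordinate near $1$.

## 5 Main Results

Let $\kappa:=6^{1/(\alpha-1)}$. In the lower bounds the algorithm may know $\alpha$ and $C$.

**Theorem 4 (Lower Bound).** Let $F$ be a profile. Suppose an algorithm has $\mathcal R_T(\nu,0)\le F(H)$ on every stochastic instance with non-negative losses. Then on every such instance, and for every $C\ge1$,

$$\mathcal R_T(\nu,C)\ \ge\ V:=\min\Big\{F^*\Big(\frac C{8\kappa}\Big),\ \frac{\Delta_{\min}T}4\Big\}\qquad\text{provided that }V>\frac{CH}4 .$$

If only $\mathcal R_T(\nu,0)\le\sum_{i\ne i^*}F(H_i)$ is assumed, the same holds with $2\kappa$ in place of $\kappa$ on instances where all gaps but the smallest are at least $K\Delta_{\min}$.

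The proviso excludes little. By (1), $F(4\kappa H)+F^*(C/(8\kappa))\ge CH/2$. It therefore holds whenever $F(4\kappa H)<F^*(C/(8\kappa))\le\Delta_{\min}T/4$.

**Theorem 5 (Main Guarantee).** For every profile $F$, all $\alpha\in(1,2]$, $\sigma\ge s_0$ and $C\ge0$, and every contaminator, insINF satisfies the following. In stochastic environments,

$$\mathcal R_T\le c_\alpha\sum_{i\ne i^*}H_i\log T+F(c_\alpha H)+F^*(c_\alpha C).$$

In adversarial environments, for every $v>0$,

$$\mathcal R_T\le c_\alpha\big(vK\log T+T\sigma^\alpha v^{1-\alpha}\big)+F(c_\alpha v)+F^*(c_\alpha C).$$

If $F(h)\ge Kh\log T$, then (1) turns the stochastic bound into $F(O(H))+F^*(O(C))$, which matches Theorem 4. If $F(h)\ge h\log T$, it matches the second statement of Theorem 4 in the same way. Table 1 follows from three conjugate pairs.

- For $F(h)=ah$, $F^*(y)$ is $0$ when $y\le a$ and $\infty$ otherwise.
- For $F(h)=ah\log(e+h)$, $a(e^{y/a-1}-e)\le F^*(y)\le ae^{y/a-1}$.
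- For $F(h)=ah+h^{1+\varepsilon}$, $F^*(y)=\Theta_\varepsilon(y^{1+1/\varepsilon})$ when $y\ge2a$.

For the first two profiles with $a\le K\log T$, take $v=\sigma(T/(K\log T))^{1/\alpha}$. The clean adversarial regret is then $\widetilde O(\sigma K^{1-1/\alpha}T^{1/\alpha})$, so insINF is BoBW. The next result shows that the polynomial tolerance of the third profile is incompatible with this rate.

**Proposition 6 (Worst-Case Guarantees Also Force Breakdown).** Let $k\ge1$. Suppose $\mathcal R_T(\nu,0)\le\sigma k^{1-1/\alpha}T^{1/\alpha}$ on every stochastic instance with non-negative losses and $\sigma\in[1,T]$. If $2\cdot96^{1/(\alpha-1)}k\le C\le T$, then $\mathcal R_T(\nu,C)\ge T/4$ on the instance with constant losses $(0,1,\dots,1)$.

Both lower bounds come from not knowing the parameters.

**Proposition 7 (Known Parameters).** Given $(\sigma,\alpha)$ but not $C$, some algorithm guarantees in stochastic environments that

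$$\mathcal R_T\le c_\alpha KH\log T\,\Big(1+\frac C{K\log T}\Big)^{\frac\alpha{\alpha-1}}.$$

We now state the steps of the analysis. All proofs are in the appendices.

### 5.1 Disguising Outliers as a Heavy Tail

Outliers of size $h$ at random times turn an instance into another legitimate instance, with $H$ of order $h$. A parameter-free algorithm must do well on the latter.

**Lemma 8 (Disguise).** Let $\nu$ be a stochastic instance with non-negative losses, let arm $j$ have gap $\Delta:=\Delta_{\min}$, and let $h\ge2H$. There is a stochastic instance $\nu'$ with non-negative losses, optimal arm $j$, gaps $\Delta_i+\Delta$ for $i\ne j$, and moment bound $\sigma'=(6\Delta h^{\alpha-1})^{1/\alpha}\ge\sigma$, such that for every algorithm and every $C\ge1$,

$$\mathcal R_T(\nu,C)\ge\tfrac14\min\{Ch,\,2\Delta T\}-\mathcal R_T(\nu',0).$$

### 5.2 Regret Decomposition

Define the skipping loss of sub-optimal arms, net of premiums, by

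$$\mathrm{Skip}_t:=\big(|\ell_{t,i_t}|\,\mathbb 1[|\ell_{t,i_t}|>\theta_{t,i_t}]-b_{t,i_t}\big)\mathbb 1[i_t\ne i^*].$$

**Lemma 9 (Regret Decomposition).** Run Steps 1–3 with any positive, non-decreasing, predictable $S_t$ and $\beta_{t,i}$, and any predictable premium in $[0,S_t]$ for the leader. Define $\gamma_t$ and $q_t$ as in Step 4. For any stopping time $1\le\zeta\le T$ with $\mathbb ES_\zeta<\infty$,

$$\mathbb E\sum_{t\le\zeta}\langle\boldsymbol x_t-\boldsymbol e_{i^*},\boldsymbol\ell_t\rangle\le\mathbb E\Big[\underbrace{(12\log T+4C)S_\zeta+3\sum_{t\le\zeta}q_t}_{\text{Threshold Terms}}+\underbrace{4\log T\sum_i\beta_{\zeta,i}+\sum_{t\le\zeta}\gamma_t}_{\text{Learning Rate Terms}}+\underbrace{\sum_{t\le\zeta}\mathrm{Skip}_t}_{\text{Skipping Losses}}\Big].$$

We compare each term with a reference level that the contaminator cannot pass unaided. Put $A:=96/(\alpha-1)$ and fix any $h_0\ge A\sigma$. Let $h$ be the smallest level with $h\ge h_0$ and $k_{2h}\ge4C$. If there is none, then $F^*(8C)=\infty$ and Theorem 5 is trivial.

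By minimality, either $h<2h_0$ or $k_h<4C$. In the second case $W(h)\le4Ch\le8Ch-F(h)$. In both cases,

$$W(h)\le F(2h_0)+34h_0\log T+F^*(8C).\tag{3}$$

Let $\omega_t:=1-x_{t,i^*}$ if the environment is stochastic and $a_t=i^*$, and let $\omega_t:=1$ otherwise. Define

$$Z:=h^{1-\alpha}\sum_{t=1}^T\omega_t\big(|\ell_{t,i_t}|^\alpha+A\sigma^\alpha\big).$$

### 5.3 Analyzing Threshold Terms

Above the reference level the premiums are small, yet they cover the skipped losses of the optimal arm.

**Lemma 10 (Premiums Are Accurate).** There is a stopping time $1\le\zeta\le T$ with $\mathbb P(\zeta<T)\le2/T$ such that the following hold initially and after Step 5 of every round $t<\zeta$.

(a) For every account $a$ and every level $s\ge h$, $\sum_{u>s}u\,r_{a,u}\le A\sigma^\alpha s^{1-\alpha}$.

(b) In stochastic environments, $d_{i^*,u}\le\frac{13}2k_u$ for every level $u>h$.

We use this $\zeta$ from now on and write $\bar S:=\max\{S_\zeta,h\}$.

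**Lemma 11 (Upper Bound of the Threshold).** Almost surely,

$$W(\bar S)\le W(h)+6Z,\qquad\sum_{t\le\zeta}q_t\le4W(h)+3Z+3C\bar S.$$

### 5.4 Analyzing Learning Rate Terms and Skipping Losses

Let $B:=\log T\sum_i\beta_{\zeta+1,i}$, so that $\sum_{t\le\zeta}\gamma_t\le B$. Let $N_i^\circ$ be the expected number of rounds in which arm $i$ is played without being the leader.

**Lemma 12 (Upper Bound of the Learning Rates).** For all $h_1,\dots,h_K\ge s_0$,

$$\mathbb EB\le\sum_i\big(2h_i\log T+\sigma^\alpha h_i^{1-\alpha}N_i^\circ\big)+C\,\mathbb E\bar S.$$

**Lemma 13 (Upper Bound of the Skipping Losses).** Almost surely,

$$\sum_{t\le\zeta}\mathrm{Skip}_t\le Z+Ch+B+18W(h).$$

In these bounds the outliers contribute $O(C\bar S)$, and $C\bar S\le W(\bar S)+F^*(C)$ by (1). In stochastic environments, $\mathbb EZ$ is a small fraction of the regret once $h_0$ is a large multiple of $H$. Appendix C combines these facts into Theorem 5.

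## 6 Conclusion

For parameter-free HTMABs, the clean regret bound determines the best possible robustness to outliers through its convex conjugate. The guarantee of uniINF forces an exponential cost. It can be sharpened to $O(\sum_{i\ne i^*}H_i\log T)$, but then $O(\log T)$ outliers can force linear regret.

Some gaps remain. Our bounds match up to a factor depending on $\alpha$ in the argument of $F^*$, so the constant in the exponent is undetermined. We do not claim that the power in Proposition 7 is optimal. The adversarial bound retains logarithmic factors, and the upper bounds require that the contaminator not see the current action.

# Supplementary Materials

## A Lower Bounds: Omitted Proofs

### A.1 Disguising Outliers: Proof of Lemma 8

Let $p:=2\Delta/h$, which is at most $1$ because $\Delta\le H$. Let $\xi_1,\dots,\xi_T$ be i.i.d. Bernoulli$(p)$, independent of the losses. Define $\nu'$ by adding $h\xi_t$ to the loss of every arm other than $j$. The player sees one coordinate per round, so the dependence between coordinates is immaterial.

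Every mean except that of $j$ rises by $2\Delta$, which gives the stated gaps (with $\Delta_{i^*}=0$). Since $\sigma^\alpha=\Delta H^{\alpha-1}\le\Delta h^{\alpha-1}$,

$$\mathbb E(\ell_{t,i}+h\xi_t)^\alpha\le2(\sigma^\alpha+ph^\alpha)\le6\Delta h^{\alpha-1}.$$

On $\nu$, let the contaminator make this same change in the first $C$ rounds with $\xi_t=1$. Let $\tau$ be the round of the $C$-th success, or $T$ if there is none. Couple this run with the clean run on $\nu'$. The two runs take the same actions through round $\tau$.

Each play of $j$ costs $\Delta$ on $\nu$, and each play of another arm costs at least $\Delta$ on $\nu'$. Hence

$$\mathcal R_T(\nu,C)+\mathcal R_T(\nu',0)\ge\Delta\,\mathbb E\tau.$$

Let $X:=\sum_t\xi_t$. Wald's identity and the inequality $\min\{X,C\}\ge C(1-(1-1/C)^X)$ give

$$p\,\mathbb E\tau=\mathbb E\min\{X,C\}\ge C\big(1-e^{-pT/C}\big)\ge\tfrac12\min\{C,pT\}.$$

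Multiplying by $\Delta/p=h/2$ finishes the proof. ∎

### A.2 The Conjugate Lower Bound: Proof of Theorem 4

Take any $V'\in(CH/4,V)$. There is $s>0$ with $Cs/(8\kappa)-F(s)>V'$. Put $h:=8V'/C$. Then

$$h>2H,\qquad Ch<2\Delta_{\min}T,\qquad\kappa h<s,\qquad F(s)/s<C/(8\kappa).$$

The instance $\nu'$ of Lemma 8 has minimum gap $\Delta_{\min}$, so its value of $H$ is $\kappa h$. Therefore

$$\mathcal R_T(\nu',0)\le F(\kappa h)\le\kappa h\,F(s)/s<Ch/8.$$

Lemma 8 now gives $\mathcal R_T(\nu,C)\ge Ch/8=V'$. Let $V'\uparrow V$.

For the second statement, one sub-optimal arm of $\nu'$ has $H_i=\kappa h$. The others have $H_i\le\kappa h/K$, since $1/(\alpha-1)\ge1$. By (1), $\mathcal R_T(\nu',0)\le2F(\kappa h)\le F(2\kappa h)$. The same argument applies with $2\kappa$. ∎

### A.3 Worst-Case Guarantees: Proof of Proposition 6

The instance has $\sigma=\Delta_{\min}=H=1$. Apply Lemma 8 with $h=2T/C\in[2,T]$. The bound $\sigma'$ is a weighted geometric mean of $6$ and $h$, and $T\ge C\ge192$, so $\sigma'\in[1,T]$. Thus

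$$\mathcal R_T(\nu',0)\le T\big(6(2k/C)^{\alpha-1}\big)^{1/\alpha}\le16^{-1/\alpha}T\le T/4.$$

Lemma 8 gives $\mathcal R_T(\nu,C)\ge T/2-T/4$. ∎

## B Upper Bound: Omitted Proofs in Sections 5.2–5.4

### B.1 Regret Decomposition: Proof of Lemma 9

**FTRL.** Let $\Phi_t$ be the objective in Step 1 and $D_t$ the Bregman divergence of $\Psi_t$. The minimizer $\boldsymbol x_t$ lies in the relative interior of the simplex, so $\Phi_t(\boldsymbol y)=\Phi_t(\boldsymbol x_t)+D_t(\boldsymbol y,\boldsymbol x_t)$ there. With $\mathrm{Div}_t:=\sup_{\boldsymbol y}\{\langle\hat{\boldsymbol g}_t,\boldsymbol x_t-\boldsymbol y\rangle-D_t(\boldsymbol y,\boldsymbol x_t)\}$, we get

$$\Phi_t(\boldsymbol y)+\langle\hat{\boldsymbol g}_t,\boldsymbol y\rangle\ge\Phi_t(\boldsymbol x_t)+\langle\hat{\boldsymbol g}_t,\boldsymbol x_t\rangle-\mathrm{Div}_t.$$

Use $\boldsymbol y=\boldsymbol x_{t+1}$ for $t<\zeta$, and $\boldsymbol y=\tilde{\boldsymbol y}:=(1-\frac1T)\boldsymbol e_{i^*}+\frac1{KT}\boldsymbol 1$ for $t=\zeta$. Since $0\le\Psi_t\le\Psi_{t+1}$, summing gives

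$$\sum_{t\le\zeta}\langle\boldsymbol x_t-\tilde{\boldsymbol y},\hat{\boldsymbol g}_t\rangle\le\Psi_\zeta(\tilde{\boldsymbol y})+\sum_{t\le\zeta}\mathrm{Div}_t.\tag{4}$$

We have $\tilde y_i\ge T^{-2}$ and $-\sum_i\log(1-\tilde y_i)\le\log(2T)+2/T\le2\log T$. Hence $\Psi_\zeta(\tilde{\boldsymbol y})\le4\log T\sum_i\beta_{\zeta,i}+8S_\zeta\log T$.

**Divergence terms.** For $c,v>0$ and $\eta\in\mathbb R$ such that $w:=\eta v/c\in[-\frac12,\frac12]$, direct maximization gives

$$\sup_{v'>0}\Big\{\eta(v-v')-c\Big(\frac{v'}v-1-\log\frac{v'}v\Big)\Big\}=c\big(w-\log(1+w)\big)\le cw^2.$$

The divergence $D_t$ is a sum of $2K$ non-negative terms of this form, and we keep just one. Abbreviate $x=x_{t,i_t}$ and $g=g_{t,i_t}$.

- If $a_t=0$, take $(c,v,\eta)=(2\beta_{t,i_t},\,x,\,g/x)$. Since $|g|\le\beta_{t,i_t}$, we get $\mathrm{Div}_t\le g^2/(2\beta_{t,i_t})\le\gamma_t$.
- If $a_t\ne0$, take $(c,v,\eta)=(4S_t,\,1-x,\,-g/x)$. Since $x>\frac12$ and $|g|\le2S_t$, we get $\mathrm{Div}_t\le(1-x)^2g^2/S_t\le q_t$.

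**Returning to clean losses.** The event $\{t\le\zeta\}$ belongs to $\mathcal F_{t-1}$, and $\boldsymbol\ell'_t$ is chosen before $i_t$. So in expectation we may replace $\hat{\boldsymbol g}_t$ by $\boldsymbol g_t$ on the left of (4). Replacing $\tilde{\boldsymbol y}$ by $\boldsymbol e_{i^*}$ then costs at most $\sum_{t\le\zeta}4S_t/T\le4S_\zeta$.

Define $\bar{\boldsymbol g}_t$ like $\boldsymbol g_t$, with $\boldsymbol\ell_t$ in place of $\boldsymbol\ell'_t$. The two vectors agree in clean rounds and otherwise differ by at most $2S_t$ per coordinate. Replacing $\boldsymbol g_t$ by $\bar{\boldsymbol g}_t$ therefore costs at most $4CS_\zeta$.

Finally, $\ell_{t,i}-\bar g_{t,i}=\ell_{t,i}\mathbb 1[|\ell_{t,i}|>\theta_{t,i}]-b_{t,i}$. Applying Assumption 1 at the predictable threshold $\theta_{t,i^*}$ gives

$$\mathbb E[\langle\boldsymbol x_t-\boldsymbol e_{i^*},\boldsymbol\ell_t-\bar{\boldsymbol g}_t\rangle\mid\mathcal F_{t-1}]\le\mathbb E[\mathrm{Skip}_t\mid\mathcal F_{t-1}]+(1-x_{t,i^*})b_{t,i^*}.$$

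If $b_{t,i^*}>0$, then $i^*$ is the leader and is played with probability above $\frac12$. The last term is thus at most $2\mathbb E[q_t\mid\mathcal F_{t-1}]$. Adding these bounds proves the lemma. ∎

### B.2 Accuracy of the Premiums: Proof of Lemma 10

**The stopping time.** Fix an account $a\ge1$ and a level $u>\sigma$. Among the rounds $s\le t$ with $a_s=a$, let $\tilde n_t$ count those in which the clean loss $\ell_{s,a}$ has level $u$. Let $\Pi_t$ be the sum, over all rounds $s\le t$ with $a_s=a$, of the probability of level $u$ under $\nu_{s,a}$.

The vector $\boldsymbol\ell_s$ is independent of $(\mathcal F_{s-1},i_s)$. Since $e-1\le2$ and $1-e^{-1}\ge\frac12$, both $\exp(\tilde n_t-2\Pi_t)$ and $\exp(\Pi_t/2-\tilde n_t)$ are supermartingales. By Ville's inequality, except with probability $2T^{-4}$, all $t$ satisfy

$$\tfrac12\Pi_t-4\log T\le\tilde n_t\le2\Pi_t+4\log T.\tag{5}$$

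Let $\zeta$ be the first round at which (5) fails for some such pair $(a,u)$, or $T$ if there is none.

There are at most $2+2\log_2T\le2T$ levels in $(\sigma,2\sigma T^2]$. Their total failure probability is at most $K\cdot2T\cdot2T^{-4}\le1/T$. For larger levels $\Pi_t\le1$, so (5) can fail only if some $|\ell_{s,i_s}|$ exceeds $\sigma T^2$. By Markov's inequality this has probability at most $1/T$. Thus $\mathbb P(\zeta<T)\le2/T$.

Now let $t<\zeta$ and $u>h$, so that $4\log T+C\le k_u/2$. The observed count $n_t$ differs from $\tilde n_t$ by at most $C$. Hence

$$\tfrac12\Pi_t-\tfrac12k_u\le n_t\le2\Pi_t+\tfrac12k_u.\tag{6}$$

Suppose $r_{a,u}$ has been set, in the $\tau$-th round of account $a$. At that moment $n=k_u$, so (6) gives $k_u/4\le\Pi\le3k_u$.

**Part (a).** Markov's inequality gives $\Pi\le\tau(2\sigma/u)^\alpha$, so $r_{a,u}=6k_u/\tau\le24(2\sigma/u)^\alpha$. This bound also holds for rates that are still zero. Since $1-2^{1-\alpha}\ge(\alpha-1)/2$,

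$$\sum_{u>s}u\,r_{a,u}\le\frac{48\,\sigma^\alpha s^{1-\alpha}}{1-2^{1-\alpha}}\le A\sigma^\alpha s^{1-\alpha}.$$

**Part (b).** Before the rate is set, $d_{i^*,u}<k_u$. Afterwards, let $\pi$ be the probability of level $u$ for arm $i^*$. Then $\tau\pi\le3k_u$, so $r_{i^*,u}\ge2\pi$. After $m\ge\tau$ rounds of this account, (6) gives

$$d_{i^*,u}\le2m\pi+\tfrac12k_u-2\pi(m-\tau)\le\tfrac{13}2k_u.\qquad∎$$

### B.3 Bounding the Threshold: Proof of Lemma 11

Consider a clean round $t\le\zeta$ with $S_t\ge h$ and $a_t\ne0$. Then $1-x_{t,i_t}\le\omega_t$, and (2) gives $g_{t,i_t}^2/S_t\le2|\ell_{t,i_t}|^\alpha S_t^{1-\alpha}+2b_{t,i_t}$. By Lemma 10(a),

$$\sum_{t\le\zeta:\ t\text{ clean},\ S_t\ge h}q_t\le3Z.\tag{7}$$

**First claim.** Suppose $u:=S_\zeta>h$, so that $u/2\ge h$ and $C\le k_u/4$. Consider the rule that set the threshold to $u$. It was applied in a round before $\zeta$.

- It was not (R3). For $s=u/2\ge A\sigma$, Lemma 10(a) bounds the premium by $A\sigma^\alpha s^{1-\alpha}\le s$.
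- If it was (R1), the rounds with $S_t=u/2$ have $\sum q_t\ge W(u)$. By (2), the contaminated ones contribute at most $\frac54Cu\le W(u)/2$. Then (7) gives $W(u)\le6Z$.
- If it was (R2), at least $\frac32k_u$ observations of level $u$ occurred in rounds with $\omega_t=1$. This is because a debt never exceeds its count of observations, and in stochastic environments account $i^*$ contributes at most $\frac{13}2k_u$ by Lemma 10(b). At least $k_u$ of these rounds are clean. In each of them $|\ell_{t,i_t}|>u/2\ge h$, so $u\le2|\ell_{t,i_t}|^\alpha h^{1-\alpha}$. Hence $W(u)\le2Z$.

**Second claim.** By (R1) and (2), the rounds with $S_t=s$ contribute at most $W(2s)+\frac52s\le2W(2s)$. Summing over the levels $s<h$ gives at most $4W(h)$. By (7) and (2), the remaining rounds contribute at most $3Z+3C\bar S$. ∎

### B.4 Bounding the Learning Rates: Proof of Lemma 12

Fix an arm $i$ and consider the rounds $t\le\zeta$ with $i_t=i$ and $a_t=0$. Until the rate crosses $h_i$, its value is at most $h_i$. We bound the increments from the crossing round onward.

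- A contaminated round has $\gamma_t\le\bar S$.
- The crossing round, if clean, has $\gamma_t\le|\ell_{t,i}|\le h_i+|\ell_{t,i}|^\alpha h_i^{1-\alpha}$.
- A later clean round has $\gamma_t\le\min\{\ell_{t,i}^2/h_i,\,|\ell_{t,i}|\}\le|\ell_{t,i}|^\alpha h_i^{1-\alpha}$.

Each contaminated round affects only one arm. Therefore

$$B\le\sum_i\Big(2h_i\log T+h_i^{1-\alpha}\sum_{t\le T:\ i_t=i,\ a_t=0}|\ell_{t,i}|^\alpha\Big)+C\bar S.$$

Take expectations, using that $\boldsymbol\ell_t$ is independent of $(\mathcal F_{t-1},i_t)$. ∎

### B.5 Bounding the Skipping Losses: Proof of Lemma 13

Split the rounds $t\le\zeta$ with $i_t\ne i^*$ and $|\ell_{t,i_t}|>\theta_{t,i_t}$ into four groups, and sum $|\ell_{t,i_t}|$ over each.

1. Rounds with $|\ell_{t,i_t}|>h$ contribute at most $Z$, because $\omega_t=1$.
2. The other contaminated rounds contribute at most $Ch$.
3. Among the rest, a round with $|\ell_{t,i_t}|\le S_t$ must have $a_t=0$ and $|\ell_{t,i_t}|>\beta_{t,i_t}$. Then $|\ell_{t,i_t}|=\gamma_t$, so these rounds contribute at most $B$.
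4. Each remaining round is clean, and its observation has a level $u$ with $S_t<u\le h$.

We offset the last group by the premiums. Fix a level $u\in(s_0,h]$, and let $t_u$ be the last round $t\le\zeta$ with $S_t<u$. In every round up to $t_u$, the premium of the played arm includes the term $u\,r_{a_t,u}$.

So the level-$u$ losses of group 4, minus the level-$u$ premiums of sub-optimal arms, total at most $u\sum_{a\ne i^*}d_{a,u}$, evaluated after round $t_u$. At the start of that round $\sum_a(d_{a,u})_+<8k_u$ by (R2), and one round adds at most $1$. The total is therefore at most $9W(u)$.

Summing over $u\le h$ gives at most $18W(h)$. The premiums of higher levels only decrease $\mathrm{Skip}_t$. ∎

## C Main Theorem: Proof of Theorem 5

Lemma 11 shows that $\mathbb ES_\zeta<\infty$, so Lemma 9 applies. The rounds after $\zeta$ contribute at most $2\sigma T\,\mathbb P(\zeta<T)\le4\sigma\le h_0$ to the regret. We also have

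$$\bar S\log T\le W(\bar S),\qquad C\bar S\le W(\bar S)+F^*(C),\qquad\mathbb EZ\le2A\sigma^\alpha h_0^{1-\alpha}\,\mathbb E\sum_t\omega_t.$$

Combining these with Lemmas 9 and 11–13 and with (3) gives, for all $h_0\ge A\sigma$ and $h_1,\dots,h_K\ge s_0$,

$$\mathcal R_T=O\Big(\sum_{i=0}^Kh_i\log T+F(2h_0)+F^*(8C)+\sigma^\alpha\sum_{i=1}^Kh_i^{1-\alpha}N_i^\circ+A\sigma^\alpha h_0^{1-\alpha}\,\mathbb E\sum_t\omega_t\Big).\tag{8}$$

**Adversarial Cases.** For $v<\sigma$ the claim follows from $\mathcal R_T\le2\sigma T$. Otherwise take $h_0=Av$ and $h_1=\dots=h_K=v$. Use $\sum_iN_i^\circ\le T$ and $\omega_t\le1$ in (8), and move the outer constant inside $F$ and $F^*$ by (1).

**Stochastic Cases.** Let $N_i$ be the expected number of plays of arm $i$, and let $N:=\sum_{i\ne i^*}N_i=\mathbb E\sum_t(1-x_{t,i^*})$. Then $\mathcal R_T=\sum_{i\ne i^*}\Delta_iN_i\ge\Delta_{\min}N$.

Clearly $N_i^\circ\le N_i$. Also $N_{i^*}^\circ\le N$, because $x\,\mathbb 1[x\le\frac12]\le1-x$. If $i^*$ is the leader, then $\mathbb E[\omega_t\mid\mathcal F_{t-1}]=(1-x_{t,i^*})(1+x_{t,i^*})$. If it is not, then $\omega_t=1\le2(1-x_{t,i^*})$. Hence $\mathbb E\sum_t\omega_t\le2N$.

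For $\lambda\ge A$, take $h_i=\lambda H_i$ for the sub-optimal arms and $h_0=h_{i^*}=\lambda H$. Since $\sigma^\alpha H_i^{1-\alpha}=\Delta_i$, the last two terms of (8) total at most $(2+2A)\lambda^{1-\alpha}\mathcal R_T$. Choose $\lambda$, depending only on $\alpha$, so that they contribute at most $\mathcal R_T/2$ after multiplication by the absolute constant in (8). Rearranging gives

$$\mathcal R_T=O\Big(\lambda\sum_{i\ne i^*}H_i\log T+F(2\lambda H)+F^*(8C)\Big),$$

and (1) completes the proof. ∎

## D Comparisons: Omitted Proofs

### D.1 Breakdown of uniINF: Proof of Proposition 3

We use three facts from Algorithm 1 of Chen et al. (2025). It runs FTRL with the regularizer $-S_t\sum_i\log x_i$, where $S_t\ge4$. It keeps an observation whose magnitude is below $S_t/(4(1-x_{t,i}))$ and replaces any other by $0$. It then applies importance weighting.

Let $G_t$ be the cumulative estimated loss of arm 1 minus that of arm 2 before round $t$. Optimality gives $G_t=S_t(1/x_{t,1}-1/x_{t,2})$. In particular $x_{t,2}\ge\frac12$ whenever $G_t\ge0$.

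In each of the first $C$ rounds, the contaminator reports $-S_t/(8x_{t,1})$ for arm 2. This value is kept. Each play of arm 2 then increases $G_t$ by

$$\frac{S_t}{8x_{t,1}x_{t,2}}\ge\max\Big\{2,\frac{G_t}8\Big\},$$

while plays of arm 1 leave it unchanged. If $C\ge T$, then $x_{t,2}\ge\frac12$ throughout and we are done.

Otherwise, with probability at least $\frac12$, arm 2 is played at least $C/2$ times in these rounds. On that event $G_{C+1}\ge2(9/8)^{9\log T}\ge2T$. Afterwards $G_t$ falls by at most $2$ per round while it is non-negative, so $x_{t,2}\ge\frac12$ in all $T$ rounds. Thus $\mathcal R_T=\mathbb E\sum_tx_{t,2}\ge T/4$. ∎

### D.2 Known Parameters: Proof of Proposition 7

Let $L:=K\log T$ and $\rho_t:=1-\max_ix_{t,i}$. Run Steps 1–3 with

$$\beta_{t,i}=S_t:=\sigma\Big(1+\frac1L\sum_{s<t}\rho_s\Big)^{1/\alpha},$$

and charge the leader the premium $b_t:=\sigma^\alpha S_t^{1-\alpha}\le S_t$.

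Given $\mathcal F_{t-1}$, both $\mathbb E[|\ell_{t,i}|\mathbb 1[|\ell_{t,i}|>S_t]]$ and $\mathbb E[\ell_{t,i}^2\mathbb 1[|\ell_{t,i}|\le S_t]]/S_t$ are at most $b_t$. A non-leader is played with probability at most $2\rho_t$, and the leader's premium covers its expected skipped loss. So $\mathrm{Skip}_t$ has conditional mean at most $2\rho_tb_t$.

Likewise $\gamma_t+3q_t$, if computed from the clean losses, has conditional mean $O(\rho_tb_t)$. A contaminated round adds $O(S_t)$ to it. Since $b_t\le2b_{t+1}$, comparison with an integral gives $\rho_tb_t\le2\alpha L(S_{t+1}-S_t)$. Lemma 9 with $\zeta=T$ now yields

$$\mathcal R_T=O\big((L+C)\,\mathbb ES_{T+1}\big).$$

Since $\rho_t\le1-x_{t,i^*}$, Jensen's inequality gives

$$\mathbb ES_{T+1}\le\sigma\Big(1+\frac{\mathcal R_T}{\Delta_{\min}L}\Big)^{1/\alpha}\le H+H^{1-1/\alpha}\Big(\frac{\mathcal R_T}L\Big)^{1/\alpha}.$$

With $Y:=\mathcal R_T/(LH)$, the last two displays read $Y=O\big((1+C/L)(1+Y^{1/\alpha})\big)$. Hence $Y\le c_\alpha(1+C/L)^{\alpha/(\alpha-1)}$. ∎
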